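# The Cost of Overflow in Lagrange Coded Computing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A master node wishes to have a polynomial of degree $D$ evaluated on a large real dataset by untrusted workers. Lagrange coded computing (LCC) does this with perfect privacy, but the data must first be mapped into a finite field, where products overflow. With the usual quantizer, each bit of accuracy costs at least $D$ bits per data entry. This loss motivated the analog LCC (ALCC) of Soleymani, Mahdavifar and Avestimehr. We ask how much of it is due to the quantizer and how much to finite arithmetic. We show that the optimal asymptotic cost is exactly

$$\Lambda_D=\inf_{\rho>0}\,(1+D\rho)\ln(1+1/\rho)=\ln D+\ln\ln D+O(1).$$

It is attained by splitting each entry into digits of geometrically increasing length, with the same workers and the same privacy as LCC. The matching lower bound holds over every finite commutative ring, for arbitrary scalar or short-block quantizers, arbitrary worker polynomials of degree $D$, and arbitrary decoders, provided that the dataset is much larger than the download. Its main ingredient is a sum-product theorem for multi-additive forms on finite abelian groups.

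**Index Terms**—Coded computing, privacy-preserving computing, quantization, overflow, sum-product phenomenon.

## I. Introduction

Large computations are often delegated by a master node to workers that may be slow and should not learn the data. LCC [1] addresses both concerns for polynomial computations. It evaluates a polynomial of degree $D$ on $k$ inputs from the answers of any $(k+t-1)D+1$ workers, and no $t$ workers learn anything about the inputs.

These guarantees hold over a finite field, so real data are first rounded to integers and reduced modulo a prime [3]. A product of $D$ numbers with $a$ bits has $Da$ bits. The prime must accommodate all of them, although only the leading $a$ bits are wanted.

Soleymani, Mahdavifar and Avestimehr quantify this loss in [2, Section III-B]. With $b$ bits per data symbol, their lower bounds on the error of LCC decay no faster than $2^{-b/(2(D+1))}$. The error bound for their floating-point protocol, ALCC, decays as $2^{-b}$, at the price of a small leakage of information.

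That comparison concerns one quantizer, and others behave differently. For example, a logarithmic quantizer computes a single product with almost no growth in word length, although it does not support addition. This raises the question studied here: *how accurate can finite-field LCC be when the representation of real numbers is chosen optimally?*

### A. Our contribution

We determine the optimal error exponent for every $D\ge2$. With $b$ bits per entry and a large dataset, the least possible error is

$$2^{-(1+o(1))\,b/\Lambda_D},\qquad \Lambda_D\overset{\rm def}{=}\inf_{\rho>0}\,(1+D\rho)\ln(1+1/\rho). \tag{1}$$

Corollary 10 gives the precise statement. We have $\Lambda_2=2$ and $\Lambda_D<D$ for all $D\ge3$, and $\Lambda_D$ grows like $\ln D$.

Thus, for large $D$, most of the loss attributed to overflow can be removed while keeping perfect privacy (Theorem 1). The remaining loss is unbounded in $D$, and no choice of ring, quantizer or decoder removes it (Theorem 9). The improvement requires several symbols per entry: with one prime-field symbol, no quantizer has a better exponent than the uniform one (Corollary 11).

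### B. Related work

Later work in the analog domain improves the conditioning and the accuracy-privacy trade-off of analog codes [4], [5]. Representations of real numbers in finite rings have been studied mainly for homomorphic encryption [6]–[8], where the ring is chosen large enough to hold the full product of the encoded numbers. Low-order bits can be discarded by interaction [9] or by rescaling ciphertexts [10], but neither operation is a polynomial of degree $D$ in a worker's share. We know of no earlier scheme in our model whose cost is sublinear in $D$, and of no earlier lower bound of this kind for arbitrary quantizers.

Our protocol combines known devices from computer arithmetic. These are splitting numbers into slices and omitting low-order products [11], [12], and using slices of geometrically increasing length, as Brent did for the exponential function [13].

Theorem 5 below is related to the results of Glibichuk and Konyagin [14] and of Bourgain [15] on products of subsets of a prime field. It applies to all multi-additive forms on finite abelian groups, although, unlike [15], it does not bound exponential sums. Its proof follows the invariant-theoretic approach to tensor products of semistable bundles [16], [17]. We also borrow the Harder–Narasimhan polygon [18], the Cauchy–Schwarz argument of Babai, Nisan and Szegedy [19], and positivity arguments in the spirit of Lovett [20]. Two non-elementary results are quoted where they are needed: complete mixability [21] and the finiteness of moment polytopes [22].

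Section II gives the model and the protocol, and Section III bounds the error of the protocol. Section IV proves the lower bound. Section V compares the result with [2], and Section VI lists open problems.

## II. System Model

Throughout, $D\ge2$ is fixed, $[n]=\{1,\dots,n\}$, and $\log$ is to base 2. The master holds $k$ matrices with entries in $[-1,1]$ and wants the value of a polynomial $f$ on each. We say that $f$ has *size* $n$ if it is a sum of at most $n$ monomials of degree at most $D$ with coefficients in $[-1,1]$. Matrix-valued polynomials are treated entry by entry, with the same shares.

The lower bound is proved for

$$f_n(X)=\sum_{i=1}^n\prod_{j=1}^D X_{ij},\qquad X\in[-1,1]^{n\times D}.$$

This is a mixed moment of $n$ records. For $D=2$ it is an entry of $X^{\mathsf T}X$, the task used in the experiments of [2].

A *finite-ring scheme* with $b$ bits per entry, block length $m$ and download $V$ works over a finite commutative ring $R$ as follows.

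1. Column $j$ of each matrix is cut into blocks of $m$ entries. Each block is mapped by an arbitrary function $\phi_j:[-1,1]^m\to R^L$, where $|R|^L\le2^{mb}$.
2. Each of $N$ workers receives a share. For every value of the master's randomness, the share is an affine function of the quantized data.
3. Each worker returns the values of some polynomials of degree at most $D$ in its share. Together the answers lie in a module $H$ with $|H|\le2^V$.
4. The master computes its estimates by any function of the answers and its randomness.

The *error* $\varepsilon$ is the supremum of the absolute error over the data and the randomness. Scalar quantization is the case $m=1$. A quantizer may not combine different columns, since the master could then do the multiplications itself. The degree limit keeps the recovery threshold at that of LCC.

Now fix the randomness and all matrices but one. The answers become a single polynomial map $F$, of degree at most $D$, in the quantized matrix $\phi(X)$. Hence some function $\Psi:H\to\mathbb R$ satisfies

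$$|\Psi(F(\phi(X)))-f(X)|\le\varepsilon\quad\text{for all }X. \tag{2}$$

The lower bound uses only (2).

We next describe the protocol, which has $m=1$. Its parameters are positive integers $a$ and $L$ and a number $\rho>0$. Put $\lambda=(1+1/\rho)^{1/L}-1$ and $s_0=0$, and define

$$w_l=\lceil\lambda(\rho a+s_{l-1})\rceil,\qquad s_l=s_{l-1}+w_l,\qquad l\in[L]. \tag{3}$$

We also allow $\rho=\infty$, which means $w_l=\lceil a/L\rceil$.

*Encoding.* For an entry $x$, let $x^{(l)}$ be its truncation toward zero to a multiple of $2^{-s_l}$, and put $x^{(0)}=0$. The *digits* of $x$ are the integers

$$d_l(x)=2^{s_l}\big(x^{(l)}-x^{(l-1)}\big),\qquad |d_l(x)|\le2^{w_l}.$$

The master reduces them modulo a prime $p$ and shares them by LCC.

*Computation.* Call a tuple $(l_1,\dots,l_r)$ *retained* if $\sum_js_{l_j-1}<a$. For each monomial $c\,x_1\cdots x_r$ of $f$, truncate $c$ toward zero to $\hat c=\sum_{i=0}^ac_i2^{-i}$ with $c_i\in\{0,\pm1\}$. Put $c_i=0$ for all other $i$. The workers evaluate the polynomials

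$$F_h=\sum_{\text{monomials}}\ \sum_{\text{retained }(l_1,\dots,l_r)}c_{\,h-s_{l_1}-\dots-s_{l_r}}\prod_{j=1}^rd_{l_j}(x_j),\qquad h\ge0, \tag{4}$$

which have degree at most $D$ in the digits.

*Decoding.* The master recovers each $F_h$ modulo $p$, lifts it to $(-p/2,p/2)$, and outputs $\sum_h2^{-h}F_h$.

## III. Accuracy Analysis

A long digit has a small place value, so few long digits can occur together in a retained product. The next theorem makes this quantitative. Define

$$\Lambda_{D,L}(\rho)=L\big((1+1/\rho)^{1/L}-1\big)(1+D\rho),\qquad\Lambda_{D,L}(\infty)=D.$$

**Theorem 1.** *Let $f$ have size $n$, let $N\ge(k+t-1)D+1$, and suppose that*

$$b\ge a\,\Lambda_{D,L}(\rho)+L\log\!\big(4Nn(2L)^D\big). \tag{5}$$

*For a suitable prime $p$, the protocol uses at most $b$ bits per entry and has error at most $n(L^D+D+1)2^{-a}$. Its download is $O(Nb^2)$. Any $(k+t-1)D+1$ answers suffice, and any $t$ shares are independent of the data.*

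*Proof.* By (3), $\rho a+s_l\ge(1+\lambda)(\rho a+s_{l-1})$, so $s_L\ge a$. For a retained tuple,

$$\sum_jw_{l_j}\le\lambda(D\rho a+a)+D=\frac aL\Lambda_{D,L}(\rho)+D\overset{\rm def}{=}w.$$

Both conclusions also hold for $\rho=\infty$. Thus $|F_h|\le nL^D2^w$.

By Bertrand's postulate, choose a prime with $2NnL^D2^w<p\le4NnL^D2^w$. Then $p^L\le2^b$, and no $F_h$ overflows. Also $p>2N\ge N+k+t$, so the field is large enough for LCC. The recovery and privacy claims therefore follow from [1]. Only indices $h\le2a+w=O(b)$ occur, which bounds the download.

Consider one monomial. Replacing $c$ by $\hat c$ changes it by at most $2^{-a}$. Replacing every $x_j$ by $x_j^{(L)}=\sum_ld_l(x_j)2^{-s_l}$ changes it by at most $D2^{-a}$. After expansion, the term of $(l_1,\dots,l_r)$ has magnitude at most $2^{-\sum_js_{l_j-1}}$. This is at most $2^{-a}$ for each of the at most $L^D$ tuples that are not retained. The retained terms of all monomials add up to $\sum_h2^{-h}F_h$. ∎

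For $D\ge3$, the function in (1) tends to infinity as $\rho\to0$. As $\rho\to\infty$, it equals $D-(D/2-1)/\rho+O(\rho^{-2})$. It therefore has a finite minimizer $\rho_D$, and $\Lambda_D<D$. For $D=2$, the inequality $\ln(1+1/\rho)>2/(1+2\rho)$ gives $\Lambda_2=2$, and we put $\rho_2=\infty$.

**Corollary 2.** *If $\ell=\log(Nnb)=o(b)$, then every polynomial of size $n$ can be evaluated with $b$ bits per entry and error at most $2^{-b/\Lambda_D+O(\sqrt{b\ell})}$.*

*Proof.* We have $\Lambda_{D,L}(\rho_D)=\Lambda_D+O(1/L)$. Take $L=\lceil\sqrt{b/\ell}\,\rceil$ and the largest $a$ allowed by (5). ∎

**Example.** Let $D=16$, $L=2$ and $\rho=1/8$, and let $4$ divide $a$. The digits have lengths $a/4$ and $3a/4$. A retained product has at most three long digits, and hence at most $5.5a$ bits. Up to the logarithmic term in (5), the two symbols occupy $11a$ bits, whereas the uniform quantizer needs $16a$.

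**Remark 1.** The saving is in the size of the shares. The workers compute up to $L^D$ digit products per monomial, and each returns $O(b)$ symbols instead of one.

## IV. Overflow Analysis

Fix a finite-ring scheme for $f_n$, with $V\ge1$ and an integer $b\ge3$. Let $G$ be the additive group of $R^L$, and let $\nu=n/m$ be the number of blocks in a column. We regard $f_n$ and $f_m$ as multilinear functions of their $D$ columns.

Write $e(v)=\exp(2\pi\mathrm iv)$, and let $\|v\|$ be the distance from $v$ to $\mathbb Z$. A *character* is a homomorphism to $\mathbb R/\mathbb Z$. A map is *multi-additive* if it is a homomorphism in each argument. For an integer $1\le a\le b+2$, define the grid

$$\Omega=\{0,\,2^{-a},\,\dots,\,1-2^{-a}\}^m.$$

We first show that an accurate scheme yields a multi-additive form on $G$ that imitates real multiplication. We then show that a form that is small on well-spread sets must vanish. Finally, we find such sets in the image of every quantizer.

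### A. From a scheme to a multi-additive form

The following lemma eliminates the decoder and the worker polynomials.

**Lemma 3.** *Let $S_1,\dots,S_D\subseteq\Omega$ be nonempty, and let $K=37(mb)^2$, $0<\eta<1$ and $\xi>0$. Suppose that*

$$\xi\varepsilon\le\frac1{4\pi},\qquad\nu\ge32^D\,V K^{D(D+5)}\eta^{-2}.$$

*Then there is a multi-additive $T:G^D\to\mathbb R/\mathbb Z$ such that, for all $x_j,x_j'\in S_j$,*

$$\Big\|T\big((\phi_j(x_j)-\phi_j(x_j'))_{j\in[D]}\big)-\xi f_m\big((x_j-x'_j)_{j\in[D]}\big)\Big\|\le\eta. \tag{6}$$

*Proof.* *Step 1: test points.* Fix $o_j\in S_j$ and put

$$\gamma_j(x)=(\phi_j(x)-\phi_j(o_j),\ x-o_j)\in G\times\mathbb R^m.$$

Choose a maximal subset of $S_j$ whose images under $\gamma_j$ have distinct subset sums. If it has $r\ge1$ elements, then $2^r\le2^{mb}(r2^a)^m$. Hence $r\le m(2b+2+\log r)\le6mb\sqrt r$.

Adjoining $o_j$ gives a set $Y_j$ with $|Y_j|\le K$. By maximality, every $\gamma_j(x)$ with $x\in S_j$ is a combination of $\gamma_j(Y_j)$ with coefficients in $\{0,\pm1\}$.

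*Step 2: a biased form.* Draw the blocks of $X$ independently, those in column $j$ uniformly from $Y_j$. By (2),

$$\big|\mathbb E\,e\big(\xi\Psi(F(\phi(X)))-\xi f_n(X)\big)\big|\ge1-2\pi\xi\varepsilon\ge\tfrac12.$$

The Fourier coefficients of $e(\xi\Psi)$ on $H$ have absolute sum at most $2^{V/2}$. So some character $\chi$ of $H$ satisfies

$$\big|\mathbb E\,e\big(\chi(F(\phi(X)))-\xi f_n(X)\big)\big|\ge2^{-V/2-1}\ge\exp(-2V). \tag{7}$$

Let $F^*$ consist of the monomials of $F$ that involve every column. Since $\deg F\le D$, the map $F^*$ is multi-additive in the columns. Put $Z=(G\times\mathbb R^m)^\nu$ and define

$$\beta=\chi\circ F^*-\xi f_n:\ Z^D\to\mathbb R/\mathbb Z,$$

where $F^*$ acts on the $G$-components and $f_n$ on the real components.

Apply the Cauchy–Schwarz inequality to (7) once for each column. This replaces the phase by its alternating sum over two independent copies of each column. Monomials that miss a column cancel, and we obtain

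$$\mathbb E\,e(\beta(z_1,\dots,z_D))\ge\exp(-2^{D+1}V). \tag{8}$$

Here all components of all the $z_j$ are independent. Each component of $z_j$ is distributed as $\gamma_j(x)-\gamma_j(x')$, with $x,x'$ independent and uniform in $Y_j$.

*Step 3: changing the distributions.* Put $\mathcal Y=Y_1\times\dots\times Y_D$, and take an independent copy $(z_1^y,\dots,z_D^y)$ for each $y\in\mathcal Y$. By (8),

$$\mathbb E\,e\Big(\sum_{y\in\mathcal Y}\beta(z_1^y,\dots,z_D^y)\Big)\ge\exp(-2^{D+1}VK^D). \tag{9}$$

Let $u^y$, for $y\in\mathcal Y$, and $u_2,\dots,u_D$ be independent random vectors in $\mathbb Z^\nu$. Their coordinates are independent and equal $0,1,-1$ with probabilities $\frac34,\frac18,\frac18$. The characteristic function of one coordinate is $\kappa(v)=1-\frac12\sin^2\pi v$, and

$$\exp(-\pi^2\|v\|^2)\le\kappa(v)\le\exp(-2\|v\|^2). \tag{10}$$

Write $u\otimes\gamma=(u_i\gamma)_{i\in[\nu]}\in Z$. One index $j$ at a time, replace the family $(z_j^y)_y$ in (9) by

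$$\big(u^y\otimes\gamma_1(y_1)\big)_y\ \text{ if }j=1,\qquad\big(u_j\otimes\gamma_j(y_j)\big)_y\ \text{ if }j\ge2.$$

To bound the effect of one replacement, condition on the other families. The phase is then $\sum_{i,y}\psi_{i,y}(z^y_{j,i})$ for some characters $\psi_{i,y}$ of $G\times\mathbb R^m$. Put $v_{i,y}=\psi_{i,y}(\gamma_j(y_j))$ and $\Sigma=\sum_{i,y}\|v_{i,y}\|^2$.

Before the replacement, the conditional expectation is

$$\prod_{i,y}\big|\mathbb E_{x\in Y_j}e(\psi_{i,y}(\gamma_j(x)))\big|^2\le\prod_{i,y}\Big(1-\frac{2(1-\cos2\pi v_{i,y})}{K^2}\Big)\le\exp(-16\Sigma/K^2).$$

The first inequality uses the pairs $(y_j,o_j)$ and $(o_j,y_j)$ in the expansion of each square.

After the replacement, the conditional expectation is $\prod_{i,y}\kappa(v_{i,y})$ if $j=1$, and $\prod_i\kappa(\sum_yv_{i,y})$ otherwise. Both are at least $\exp(-\pi^2K^D\Sigma)$. So the new value is at least the old, nonnegative value raised to the power $K^{D+2}$. By Jensen's inequality, the same relation holds for the unconditional expectations.

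After all $D$ replacements, average over the $u^y$ and use (10). With $\mathbf 1_i$ the $i$-th unit vector, we get $\mathbb E\exp(-2Q)\ge\exp(-\Theta)$, where

$$Q=\sum_{i,y}\big\|\beta\big(\mathbf 1_i\otimes\gamma_1(y_1),\,u_2\otimes\gamma_2(y_2),\dots,u_D\otimes\gamma_D(y_D)\big)\big\|^2$$

and $\Theta=2^{D+1}VK^{D(D+3)}$.

*Step 4: choosing a block.* It follows that $\Pr[Q\le\Theta]\ge\exp(-\Theta)-\exp(-2\Theta)>\exp(-2\Theta)$.

The number of indices $i$ with $u_{2,i}\cdots u_{D,i}\ne0$ is binomial with mean $J=4^{1-D}\nu$. By hypothesis, $J\ge2\Theta(2K)^{2D}\eta^{-2}\ge16\Theta$. By the Chernoff bound, this number is at most $J/2$ with probability at most $\exp(-2\Theta)$.

We may therefore fix $u_2,\dots,u_D$ with $Q\le\Theta$ and with more than $J/2$ such indices. One of these indices, say $i$, contributes at most $2\Theta/J\le\eta^2(2K)^{-2D}$ to $Q$. Put $\sigma=u_{2,i}\cdots u_{D,i}=\pm1$ and

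$$T(g_1,\dots,g_D)=\sigma\,\chi\big(F^*(\mathbf 1_i\otimes g_1,\,u_2\otimes g_2,\dots,u_D\otimes g_D)\big).$$

Since $f_n(\mathbf 1_i\otimes x_1,u_2\otimes x_2,\dots,u_D\otimes x_D)=\sigma f_m(x_1,\dots,x_D)$, the form $T-\xi f_m$ has norm at most $\eta(2K)^{-D}$ on $\prod_j\gamma_j(Y_j)$. By Step 1, each $\gamma_j(x_j)-\gamma_j(x_j')$ is a signed sum of at most $2K$ elements of $\gamma_j(Y_j)$. Multi-additivity now gives (6). ∎

### B. Small multi-additive forms vanish

For a bilinear form one would now take a determinant. The next lemma supplies a substitute for tensors of higher order. It is a form of the instability principle of [16], and we include a proof.

Let $E_1,\dots,E_D$ be finite-dimensional rational vector spaces, and let $\tau\in\bigotimes_jE_j$. Let $P=(P_1,\dots,P_D)$ be a tuple of set partitions of $[q]$. In $\tau^{\otimes q}\in\bigotimes_jE_j^{\otimes q}$, multiply the factors belonging to each part $I\in P_j$ in the exterior algebra of $E_j$. This gives

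$$\tau_P\in\bigotimes_{j}\bigotimes_{I\in P_j}\textstyle\bigwedge^{|I|}E_j.$$

**Lemma 4.** *If $\tau\ne0$, then for some $q\ge1$ and some $P$, the tensor $\tau_P$ is a nonzero tensor product of decomposable vectors $v_1\wedge\dots\wedge v_{|I|}$.*

*Proof.* Define the *score* of $P$ as $q^{-1}\sum_j\sum_{I\in P_j}|I|^2$. We first show that it attains a maximum over all $q$ and $P$ with $\tau_P\ne0$.

Call a tuple $\boldsymbol\lambda=(\lambda^1,\dots,\lambda^D)$ of integer partitions of $q$ a *type* if $\tau^{\otimes q}$ has a nonzero $\boldsymbol\lambda$-isotypic component under $\prod_j\mathrm{GL}(E_j\otimes\mathbb C)$. We use the following theorem of Mumford and Brion [22], stated for tensors in [23]: *the normalized types $\boldsymbol\lambda/q$ all lie in the convex hull of finitely many of them.*

The sum of the squared column lengths of $\boldsymbol\lambda$ is $\sum_{j,i}(2i-1)\lambda_i^j$, which is linear in $\boldsymbol\lambda$. Divided by $q$, it therefore attains a maximum $\sigma^*$ over the types.

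If $\tau_P\ne0$, then some type occurs in the target space of $\tau_P$. By Pieri's rule, its column lengths majorize the part sizes of $P$, for each $j$. Hence the score of $P$ is at most $\sigma^*$.

Conversely, take a maximizing type $\boldsymbol\lambda$, and consider the wedge maps of all $P$ whose part sizes are its column lengths. Their common kernel is invariant under the general linear groups and under the $D$ symmetric groups. By Schur–Weyl duality, the $\boldsymbol\lambda$-isotypic subspace is irreducible under the product of these groups. It does not lie in the kernel, because the wedge maps are surjective and their targets contain $\boldsymbol\lambda$. Thus every element of the kernel has zero $\boldsymbol\lambda$-component. So some $P$ of score $\sigma^*$ has $\tau_P\ne0$.

Fix this $P$ and a part $I\in P_j$ of size $r$. Two copies of $P$ give a tuple of partitions of $[2q]$, with score $\sigma^*$ and tensor $\tau_P\otimes\tau_P$. Moving an element from the second copy of $I$ to the first raises the score, so the resulting tensor is zero. Summing over the element moved, we see that

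$$\omega\otimes(v_1\wedge\dots\wedge v_r)\longmapsto\sum_l(-1)^l(\omega\wedge v_l)\otimes(v_1\wedge\dots\widehat{v_l}\dots\wedge v_r), \tag{11}$$

applied to these two factors, annihilates $\tau_P\otimes\tau_P$.

Let $\omega,\omega'\in\bigwedge^rE_j$ be nonzero contractions of $\tau_P$ with functionals on its other factors. Then (11) annihilates $\omega\otimes\omega'$. Hence $\omega\wedge v=0$ for every $v$ in the smallest subspace $U$ with $\omega'\in\bigwedge^rU$. Now $\dim U\ge r$. On the other hand, $\{v:\omega\wedge v=0\}$ has dimension at most $r$, with equality only if $\omega$ is a wedge of a basis of that space.

So all these contractions are multiples of one decomposable vector. This holds for every factor, which proves the lemma. ∎

Let $W$ be a finite abelian group and let $0<\theta\le\infty$. A set $A\subseteq W$ containing $0$ is *$\theta$-spread* if its image in every nontrivial quotient $W'$ of $W$ has at least $|W'|^\theta$ elements. Such a set generates $W$.

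**Theorem 5.** *Let $A_j$ be $\theta_j$-spread in $W_j$, where $\sum_{j=1}^D\theta_j\ge1$ and $|W_j|\le2^B$ for a positive integer $B$. If $T:\prod_jW_j\to\mathbb R/\mathbb Z$ is multi-additive and $\|T\|<(3B)^{-D}$ at every point of $\prod_jA_j$, then $T=0$.*

*Proof.* Decrease the $\theta_j$ so that they sum to $1$, and suppose that $T\ne0$. Lift its values on $\prod_jA_j$ to $(-\frac12,\frac12]$. This gives a nonzero tensor $\tau\in\bigotimes_j\mathbb Q^{A_j}$ whose largest absolute entry is $\delta<(3B)^{-D}$.

Let $M_j\subset\mathbb Q^{A_j}$ be the lattice of functions that agree modulo $1$ with a character of $W_j$. Then $M_j/\mathbb Z^{A_j}$ is the character group of $W_j$. For every $i$,

$$\tau\in\mathbb Z^{A_1}\otimes\dots\otimes M_i\otimes\dots\otimes\mathbb Z^{A_D}. \tag{12}$$

For an $r$-dimensional subspace $U\subseteq\mathbb Q^{A_j}$, write a basis of $U\cap\mathbb Z^{A_j}$ as the rows of a matrix. Let $\omega_U$ be the wedge of the rows and $\Delta(U)$ the largest absolute $r\times r$ minor. Put $\iota(U)=[U\cap M_j:U\cap\mathbb Z^{A_j}]\le2^B$. Then $\omega_U$ is primitive in $\bigwedge^r\mathbb Z^{A_j}$, and $\omega_U/\iota(U)$ is primitive in $\bigwedge^rM_j$. We claim that

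$$\iota(U)^{\theta_j}\le3^r\Delta(U). \tag{13}$$

Choose $r$ columns attaining $\Delta(U)$. By Cramer's rule, every column is a combination of them with coefficients in $[-1,1]$. So there are at most $3^r\Delta(U)$ distinct columns. The characters coming from $U\cap M_j$ form the dual of a quotient of $W_j$ of order $\iota(U)$. Elements of $A_j$ with equal columns have equal images in this quotient. Since $A_j$ is $\theta_j$-spread, (13) follows.

Let $E_j$ be the span of the fibers of $\tau$ in direction $j$, so that $\tau\in\bigotimes_jE_j$. These fibers lie in $M_j$. If $B+1$ of them were independent, one of their maximal minors would have absolute value at least $2^{-B}$. But every such minor is at most $((B+1)\delta)^{B+1}\le2^{-B-1}$. Hence $\dim E_j\le B$.

By Lemma 4,

$$\tau_P=c\bigotimes_j\bigotimes_{I\in P_j}\omega_{U_{j,I}},\qquad c\ne0,\quad\dim U_{j,I}=|I|\le B.$$

Each coordinate of $\tau_P$ is a signed sum of $\prod_{j,I}|I|!\le B^{Dq}$ products of $q$ entries of $\tau$. Therefore

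$$|c|\prod_{j,I}\Delta(U_{j,I})\le(B^D\delta)^q. \tag{14}$$

A tensor product of primitive vectors is primitive. So (12) shows that $c\prod_{I\in P_i}\iota(U_{i,I})$ is a nonzero integer for every $i$. Take the geometric mean of the absolute values with weights $\theta_i$, and apply (13) and (14):

$$1\le|c|\prod_{j,I}\iota(U_{j,I})^{\theta_j}\le3^{Dq}|c|\prod_{j,I}\Delta(U_{j,I})\le\big((3B)^D\delta\big)^q<1.$$

This is a contradiction. ∎

### C. The lower bound

Call $S\subseteq\Omega$ a *$\theta$-set for $\phi_j$* if a translate of $\phi_j(S)$ is $\theta$-spread in some subgroup of $G$. From now on, assume that

$$n\ge V(mb)^{24D^2}. \tag{15}$$

The two preceding subsections combine as follows.

**Lemma 6.** *Let $S_j$ be a $\theta_j$-set for $\phi_j$, for $j\in[D]$. If $\sum_j\theta_j\ge1$ and $\prod_j|S_j|\ge2^{m((D-1)a+1)}$, then $\varepsilon>2^{2-a}$.*

*Proof.* Let $M$ be the maximum of $|f_m|$ on $\prod_j(S_j-S_j)$. We first show that $M\ge2^{1-D-a}$.

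Order the $m$ coordinates decreasingly for $j=2$ and increasingly for all other $j$. Let $r_{j,l}\le2^a$ be the largest number of values that coordinate $l$ takes on $S_j$ once all earlier coordinates are fixed. Then $|S_j|\le\prod_lr_{j,l}$. So some $l$ has $\prod_jr_{j,l}\ge2^{(D-1)a+1}$, and in particular every $r_{j,l}\ge2$.

Choose $d_j\in S_j-S_j$ that vanishes on the earlier coordinates and has $|d_{j,l}|\ge(r_{j,l}-1)2^{-a}\ge r_{j,l}2^{-a-1}$. The supports of $d_1$ and $d_2$ meet only in $l$. Hence $M\ge\prod_j|d_{j,l}|\ge2^{1-D-a}$.

Put $\delta_0=(3mb)^{-D}$, $\xi=\delta_0/(2M)$ and $\eta=\delta_0/4$. Since $mb\ge3$, condition (15) implies the bound on $\nu$ in Lemma 3.

Suppose that $\xi\varepsilon\le1/(4\pi)$, and let $T$ be the form given by that lemma. By (6), $\|T\|\le3\delta_0/4$ on the product of the sets $\phi_j(S_j)-\phi_j(S_j)$. Each of these sets contains the spread translate of $\phi_j(S_j)$ and lies in the corresponding subgroup. By Theorem 5 with $B=mb$, the form $T$ vanishes on their product. At a tuple attaining $M$, (6) then reads $\delta_0/2\le\delta_0/4$, which is false. Therefore

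$$\varepsilon>\frac{M}{2\pi\delta_0}\ge\frac{(3mb/2)^D}{\pi}\,2^{-a}>2^{2-a}.\qquad∎$$

The next lemma shows that every quantizer has spread sets at every scale, and that poor spread must be paid for in bits.

**Lemma 7.** *For each $j$ there is a step function $\theta_j:[0,a]\to(0,\infty]$ with $\int_0^a ds/\theta_j(s)\le b$ and the following property. For every $s$, there is a $\theta_j(s)$-set for $\phi_j$ with at least $2^{m(a-s)}$ elements.*

*Proof.* For a subgroup $W\le G$, let $2^{h(W)}$ be the largest number of points of $\Omega$ that $\phi_j$ maps into one coset of $W$. Consider the upper boundary of the convex hull of the points $(\log|W|,h(W))$. It starts at $W_0=\{0\}$ and rises, through vertices given by subgroups $W_1,W_2,\dots$, until it reaches the height $h(G)=ma$.

If $m(a-s)\le h(W_0)$, take a largest fiber of $\phi_j$ in $\Omega$ and put $\theta_j(s)=\infty$.

Otherwise choose $i$ with $h(W_{i-1})<m(a-s)\le h(W_i)$, and let $\theta_j(s)$ be the slope of the edge ending at $W_i$. Let $S\subseteq\Omega$ be the preimage of a coset of $W_i$ with $|S|=2^{h(W_i)}$. For $W\le W_i$, the point of $W$ lies on or below the line through this edge. So the number of cosets of $W$ that $\phi_j(S)$ meets is at least

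$$2^{h(W_i)-h(W)}\ge[W_i:W]^{\theta_j(s)}.$$

Thus $S$ is a $\theta_j(s)$-set. The edge contributes $(\log|W_i|-\log|W_{i-1}|)/m$ to the integral, and these contributions sum to at most $b$. ∎

It remains to choose the scales, and this is where $\Lambda_D$ appears. We use the theorem of Wang and Wang [21]: *if a distribution has a monotone density with support $[0,1]$ and its mean lies in $[1/D,1-1/D]$, then there are $D$ random variables with that distribution whose sum is constant.*

**Lemma 8.** *Let $\theta_1,\dots,\theta_D:[0,\alpha]\to(0,\infty]$ be measurable, with $\int_0^\alpha ds/\theta_j(s)<\Lambda_D\alpha$ for every $j$. Then there are $s_j\ge0$ with $\sum_js_j=\alpha$ and $\sum_j\theta_j(s_j)\ge1$.*

*Proof.* Rescale so that $\alpha=1$. We construct random variables $s_1,\dots,s_D$, with a common density $\mu$ on $[0,1]$, such that

$$\sum_js_j=1,\qquad\Big(\sum_j\mu(s_j)^{-1/2}\Big)^2=D\Lambda_D. \tag{16}$$

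For $D=2$, take $\mu=1$ and $s_2=1-s_1$.

For $D\ge3$, put $\rho=\rho_D$ and $\mu(s)=\rho(\rho+1)/(\rho+s)^2$. Stationarity in (1) gives

$$D\ln(1+1/\rho)=\frac{1+D\rho}{\rho(\rho+1)}.$$

Hence the mean of $\mu$, which is $\rho(\rho+1)\ln(1+1/\rho)-\rho$, equals $1/D$. By [21], the $s_j$ can be coupled so that they sum to $1$. The square in (16) then equals $(1+D\rho)^2/(\rho(\rho+1))=D\Lambda_D$.

If the conclusion failed, then $\sum_j\theta_j(s_j)<1$ almost surely. The Cauchy–Schwarz inequality would give

$$\sum_j\int_0^1\frac{ds}{\theta_j(s)}=\mathbb E\sum_j\frac1{\mu(s_j)\theta_j(s_j)}\ge\mathbb E\,\frac{\big(\sum_j\mu(s_j)^{-1/2}\big)^2}{\sum_j\theta_j(s_j)}\ge D\Lambda_D,$$

contrary to the hypothesis. ∎

We can now bound the error of every scheme.

**Theorem 9.** *Every finite-ring scheme for $f_n$ with $b\ge3$ bits per entry, block length $m$ and download $V\ge1$, where $n\ge V(mb)^{24D^2}$, has error*

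$$\varepsilon>2^{-b/\Lambda_D}.$$

*Proof.* Put $a=\lfloor b/\Lambda_D\rfloor+2$ and take the functions of Lemma 7. Since $b<\Lambda_D(a-1)$, Lemma 8 gives $s_j$ with $\sum_js_j=a-1$ and $\sum_j\theta_j(s_j)\ge1$. The corresponding sets satisfy $\prod_j|S_j|\ge2^{m((D-1)a+1)}$. Lemma 6 gives $\varepsilon>2^{2-a}\ge2^{-b/\Lambda_D}$. ∎

**Corollary 10.** *Fix $D,k,t$ and $N\ge(k+t-1)D+1$. Let $b\to\infty$ with $V\ge b^3$, $n\ge V(mb)^{24D^2}$ and $\log n=o(b)$. The infimum $\varepsilon^*$ of the errors of finite-ring schemes for $f_n$ satisfies*

$$2^{-b/\Lambda_D}\le\varepsilon^*\le2^{-b/\Lambda_D+O(\sqrt{b\log n})}.$$

*This holds whether or not perfect privacy against $t$ workers is required.*

*Proof.* Combine Theorem 9 with Theorem 1 and Corollary 2. A scalar quantizer is also a block quantizer of any length. ∎

**Corollary 11.** *Under the hypotheses of Theorem 9, if $m=L=1$ and $R=\mathbb F_p$, then $\varepsilon>2^{-b/D}$.*

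*Proof.* Put $a=\lceil b/D\rceil$. If every $\phi_j$ is injective on $\Omega$, then $\Omega$ is an $(a/b)$-set for each of them, and Lemma 6 applies. Otherwise some $\phi_j$ identifies two grid points, and these form an $\infty$-set. For the other indices take $\Omega$, which is a $\theta$-set for some $\theta>0$ by Lemma 7. Lemma 6 applies again. ∎

**Remark 2.** Some bound on the download is necessary, since the workers could otherwise return their entire shares. For fixed $N$, condition (15) allows the download to come within a factor polynomial in $mb$ of that trivial solution. The exponent $24D^2$ has not been optimized, and the lower bound should be read as an asymptotic statement.

## V. Comparisons with LCC and ALCC

Table I lists the asymptotic number of bits per entry spent on each bit of accuracy.

| Degree $D$ | 2 | 3 | 4 | 8 | 16 | 64 |
|---|---|---|---|---|---|---|
| Fixed-point LCC as analyzed in [2] | 6 | 8 | 10 | 18 | 34 | 130 |
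| Best quantizer into one symbol of $\mathbb F_p$ | 2 | 3 | 4 | 8 | 16 | 64 |
| Best finite-ring scheme, $\Lambda_D$ | 2 | 2.75 | 3.22 | 4.25 | 5.19 | 6.92 |

*Table I. Bits per entry for each bit of accuracy.*

The first two rows differ for two reasons. The analysis in [2] treats a quantized coefficient as one more factor, which (4) avoids. It also imposes $p^2\le2^b$, so that intermediate products fit in $b$ bits. Our protocol meets that condition whenever $L\ge2$. The difference between the last two rows comes from the unequal digit lengths.

In the rounding model of [2], ALCC with noise level $\sigma_n$ has error $O(\sigma_n^D2^{-b})$ and distinguishing advantage $O(1/\sigma_n)$, up to factors polynomial in the size of the dataset. An advantage of $2^{-\kappa}$ therefore leaves $b-D\kappa-o(b)$ accurate bits. In the regime of Corollary 10, ALCC is thus more accurate than *every* finite-ring scheme when $\kappa/b$ is fixed and smaller than $(1-1/\Lambda_D)/D$. Above that value, the perfectly private protocol of Section II has the better error bound.

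This comparison counts a complex share as one $b$-bit symbol. If its real and imaginary parts are counted separately, the exponent of ALCC at fixed leakage is $1/2$. Finite fields then match ALCC for $D=2$, which includes $X^{\mathsf T}X$, and fall behind it for every $D\ge3$.

## VI. Conclusion

We have determined the cost of evaluating real polynomials of degree $D$ by degree-$D$ computations over a finite ring. It is $\Lambda_D$ bits per entry for each bit of accuracy. Digits of geometrically increasing length attain this cost within ordinary LCC, and no scalar or short-block quantizer does better on large datasets.

Several questions remain open. With more workers, LCC can evaluate polynomials of degree $D'>D$, and we do not know the optimal cost as a function of $(D,D')$. Theorem 9 does not cover quantizers whose blocks are entire columns, or guarantees that hold only with high probability. It would also be useful to know the exact second-order term in Corollary 10, and the least worker computation and download with which $\Lambda_D$ can be approached.
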